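# Stability of Lagrange multipliers and qualification conditions via exact penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note deals with the isolated calmness of the Lagrange multiplier mapping of a constrained optimization problem in Banach spaces. Mehlitz and Wachsmuth proved that this property implies the Robinson–Zowe–Kurcyusz constraint qualification and, for polyhedric sets in finite dimensions, its strict version. We derive both results from one application of Ekeland's variational principle to a penalty function. The point delivered by the principle solves the linearized constraint system exactly, so no open mapping theorem is needed. The same argument yields a primal characterization of isolated calmness, which answers a question raised by these authors.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $f\colon X\to\mathbb R$ and $g\colon X\to Y$ be continuously Fréchet differentiable, and let $K\subset Y$ be closed and convex. The problem under study is
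$$
\min_x\quad f(x)\quad\text{s.t.}\quad g(x)\in K, \tag{P}
$$
with Lagrangian $\mathcal L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$. Throughout, $(\bar x,\bar\lambda)\in X\times Y^\star$ is a fixed Karush–Kuhn–Tucker (KKT) pair, i.e.,
$$
g(\bar x)\in K,\qquad \mathcal L'_x(\bar x,\bar\lambda)=0,\qquad \bar\lambda\in\mathcal N_K(g(\bar x)).
$$
If the objective is tilted by $\xi\in X^\star$ and the constraint is shifted by $v\in Y$, the multipliers at $\bar x$ form the set
$$
\Upsilon_{\bar x}(\xi,v):=\{\lambda\in Y^\star \mid \mathcal L'_x(\bar x,\lambda)=\xi,\ \lambda\in\mathcal N_K(g(\bar x)+v)\}.
$$
Isolated calmness of $\Upsilon_{\bar x}$ at $((0,0),\bar\lambda)$ means that, for some $\varepsilon,\delta,c>0$,
$$
\left.\begin{aligned}
&\lambda\in\Upsilon_{\bar x}(\xi,v),\\
&\|\xi\|+\|v\|\le\varepsilon,\quad \|\lambda-\bar\lambda\|\le\delta
\end{aligned}\ \right\}
\quad\Longrightarrow\quad
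\|\lambda-\bar\lambda\|\le c\,(\|\xi\|+\|v\|). \tag{IC}
$$

This property lies between two classical conditions. The weaker one is the Robinson–Zowe–Kurcyusz constraint qualification
$$
Y=g'(\bar x)X-\mathcal R_K(g(\bar x)) \tag{RZKCQ}
$$
from [8, 10]. The stronger one is its strict version
$$
Y=g'(\bar x)X-\bigl(\mathcal R_K(g(\bar x))\cap\bar\lambda^\perp\bigr), \tag{sRZKC}
$$
which implies (IC) by [2, Proposition 4.47]. The first main result of Mehlitz and Wachsmuth, [6, Theorem 5.1], states that (IC) always implies (RZKCQ). Their second main result, [6, Theorem 5.5], states that (IC) implies (sRZKC) if $Y$ is finite dimensional and $K$ is polyhedric. Earlier results of this kind, in finite dimensions and under second-order regularity assumptions on $K$, can be found in [7, Theorem 3.5, Proposition 3.6].

The proof of [6, Theorem 5.1] is indirect and has four stages:

1. The iteration behind the generalized open mapping theorem [10, Theorem 2.1] reduces (RZKCQ) to a statement about the closure of a convex set.
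2. Points of norm at most $\rho$ are separated from this closure.
3. Ekeland's principle and subdifferential calculus turn the separating functionals into multipliers.
4. Estimates of the orders $\rho^{1/2}$, $\rho^{3/4}$, and $\rho^{3/2}$ contradict (IC) as $\rho\downarrow0$.

The second result is proved independently, by another separation argument and a formula for the normal cone to a face of $K$.

In Theorem 4.1, we prove the first result directly, using only Ekeland's principle and subdifferential calculus. We penalize the residual of the linearized constraint system. At the point provided by Ekeland's principle, (IC) shows that the norm has a subgradient of length less than one at the residual, so the residual is zero. The estimates which come with this solution give the second result by passing to a limit, see Theorem 4.3. They also show that the restriction $\|\lambda-\bar\lambda\|\le\delta$ can be removed from (IC), see Corollary 4.4. This was left open in [6, Remark 5.9].

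Solving an equation by applying Ekeland's principle to the norm of its residual is a classical device of regularity theory which goes back to Ioffe [5]. The idea of tilting by $\bar\lambda$, so that the resulting normals are close to $\bar\lambda$, appears in the proof of [6, Theorem 5.1]. Our contribution is to combine the two in one function, with a small penalty parameter that makes the other three stages unnecessary. Corollary 4.4 is similar in spirit to the characterization of strongly subregular convex subdifferentials by quadratic growth in [1, Theorem 3.1], a result we do not use.

Section 2 fixes the notation, and Section 3 states the standard tools. All proofs are in Section 4, and Section 5 concludes.

## 2. Notation

All norms are denoted by $\|\cdot\|$, and $B^Y_r(y)$ is the closed ball in $Y$ with center $y$ and radius $r$. A star marks dual spaces and adjoint operators, and $\bar\lambda^\perp\subset Y$ is the kernel of $\bar\lambda$. The space $X\times Y$ carries the sum norm, so its dual carries the maximum norm.

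For a closed convex set $M\subset Y$ and $y\in M$, the radial, tangent, and normal cones are
$$
\mathcal R_M(y):=\bigcup_{\alpha>0}\alpha(M-y),\qquad
\mathcal T_M(y):=\operatorname{cl}\mathcal R_M(y),
$$
$$
\mathcal N_M(y):=\{\lambda\in Y^\star\mid\forall y'\in M\colon\langle\lambda,y'-y\rangle\le0\}.
$$
We put $\mathcal N_M(y):=\emptyset$ for $y\notin M$. The convex subdifferential is denoted by $\partial$, so that $\partial\iota_M=\mathcal N_M$ for the indicator function $\iota_M$. The set $M$ is polyhedric if
$$
\mathcal T_M(y)\cap\lambda^\perp=\operatorname{cl}\bigl(\mathcal R_M(y)\cap\lambda^\perp\bigr)
$$
holds for all $y\in M$ and $\lambda\in\mathcal N_M(y)$.

We abbreviate
$$
A:=g'(\bar x),\qquad C:=K-g(\bar x).
$$
Then $C$ is closed and convex with $0\in C$, and the KKT conditions give
$$
\forall y\in C\colon\quad\langle\bar\lambda,y\rangle\le0, \tag{2.1}
$$
$$
\Upsilon_{\bar x}(\xi,v)=\{\lambda\in\mathcal N_C(v)\mid A^\star(\lambda-\bar\lambda)=\xi\}. \tag{2.2}
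$$

## 3. Ekeland's principle and subdifferential calculus

The proof of Theorem 4.1 relies only on the following facts, in which $Z$ is a Banach space.

**(E)** *Ekeland's principle* [3, Theorem 1.1]. Let $S\subset Z$ be closed with $0\in S$, let $t>0$, and let $\varphi\colon S\to[0,\infty)$ be continuous with $\varphi(0)\le t^2$. Then there is $u\in S$ with $\|u\|\le t$ and $\varphi(u)\le t^2$ which minimizes $\varphi+t\|\cdot-u\|$ over $S$.

**(S)** *Sum and chain rule* [4, Chapter I, Propositions 5.6 and 5.7]. If $\varphi\colon Z\to\mathbb R$ is convex and continuous and $\psi\colon Z\to\mathbb R\cup\{\infty\}$ is proper, convex, and lower semicontinuous, then $\partial(\varphi+\psi)=\partial\varphi+\partial\psi$. If $h\colon Y\to\mathbb R$ is convex and continuous and $L\colon Z\to Y$ is bounded and linear, then $\partial(h\circ L)(u)=L^\star\partial h(Lu)$ for all $u\in Z$.

**(N)** *Subgradients of the norm.* For $r>0$ and $w\in Z$, each $\mu\in\partial(r\|\cdot\|)(w)$ satisfies $\|\mu\|\le r$ and $\langle\mu,w\rangle=r\|w\|$. In particular, $\|\mu\|<r$ forces $w=0$.

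## 4. Stability of Lagrange multipliers

We begin with [6, Theorem 5.1]. The statement also records the estimates that the proof produces.

**Theorem 4.1.** *If the KKT pair $(\bar x,\bar\lambda)$ satisfies* (IC), *then* (RZKCQ) *holds. More precisely, there are $\kappa,\tau>0$ such that*
$$
\begin{aligned}
&\forall t\in(0,\tau],\ \forall z\in B^Y_{t/\kappa}(0),\ \exists (x,y)\in X\times C\colon\\
&\qquad z=Ax-y,\qquad \|x\|+\|y\|\le t,\qquad -\langle\bar\lambda,y\rangle\le t^2 .
\end{aligned} \tag{Q}
$$

*Proof.* Put $a:=2+\|A\|$, $\kappa:=2+ca$, and $\tau:=\min\{\varepsilon/a,\ \delta/(\kappa+1)\}$. Given $t\in(0,\tau]$ and $z\in B^Y_{t/\kappa}(0)$, define a continuous convex function on $X\times Y$ by
$$
\varphi(x,y):=\kappa t\,\|Ax-y-z\|-\langle\bar\lambda,y\rangle .
$$
It is nonnegative on $X\times C$ by (2.1), and $\varphi(0,0)\le t^2$. Hence (E) provides a point $(x,y)\in X\times C$ which satisfies both inequalities in (Q) and minimizes $\varphi+t\|\cdot-(x,y)\|+\iota_{X\times C}$. It remains to show that $z=Ax-y$.

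Zero is a subgradient of the latter function at $(x,y)$. By (S) and (N), there are $\mu\in\partial(\kappa t\|\cdot\|)(Ax-y-z)$ and $\lambda\in\mathcal N_C(y)$ with
$$
\|A^\star\mu\|\le t,\qquad \|\lambda-\bar\lambda-\mu\|\le t .
$$
Set $\xi:=A^\star(\lambda-\bar\lambda)$. Then $\lambda\in\Upsilon_{\bar x}(\xi,y)$ by (2.2), and
$$
\|\xi\|+\|y\|\le (t+\|A\|t)+t=at\le\varepsilon,\qquad
\|\lambda-\bar\lambda\|\le\kappa t+t\le\delta .
$$
Thus (IC) applies and gives
$$
\|\mu\|\le t+\|\lambda-\bar\lambda\|\le t+cat<\kappa t .
$$
By (N), we conclude that $Ax-y-z=0$, which proves (Q). In particular, the cone $AX-\mathcal R_K(g(\bar x))$ contains a ball around the origin, so it equals $Y$. $\square$

**Remark 4.2.** Some completeness argument such as (E) is to be expected, since Theorem 4.1 contains two classical results. For $K=\{0\}$, it says that $A$ is surjective whenever $A^\star$ is bounded below. For $X=\{0\}$ and $\bar\lambda=0$, it shows that a point of $K$ near which all normals vanish is an interior point. This is the Bishop–Phelps theorem on the density of support points in the boundary of $K$.

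Letting $t\downarrow0$ in (Q) gives [6, Theorem 5.5].

**Theorem 4.3.** *If the KKT pair $(\bar x,\bar\lambda)$ satisfies* (IC), *$Y$ is finite dimensional, and $K$ is polyhedric, then* (sRZKC) *holds.*

*Proof.* Fix $z\in B^Y_{1/\kappa}(0)$. For $t\in(0,\tau]$, write $tz=Ax_t-y_t$ as in (Q). The vectors $d_t:=y_t/t\in\mathcal R_K(g(\bar x))$ satisfy
$$
\|d_t\|\le1,\qquad |\langle\bar\lambda,d_t\rangle|\le t,\qquad z+d_t\in AX .
$$
As $Y$ is finite dimensional, $AX$ is closed and $(d_t)$ has an accumulation point $d$ as $t\downarrow0$. We obtain $d\in\mathcal T_K(g(\bar x))\cap\bar\lambda^\perp$ and $z+d\in AX$. Scaling yields
$$
Y=AX-\bigl(\mathcal T_K(g(\bar x))\cap\bar\lambda^\perp\bigr).
$$
By polyhedricity, the convex set $AX-\bigl(\mathcal R_K(g(\bar x))\cap\bar\lambda^\perp\bigr)$ is therefore dense in $Y$. In finite dimensions, a convex set and its closure have the same interior [9, Theorem 6.3], so this set equals $Y$. $\square$

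Both main results of [6] are now proved. As a by-product, (Q) turns out to characterize (IC). The argument adapts the usual way of bounding multipliers under a qualification condition, cf. [10, Theorem 4.1] and [2, Proposition 4.47].

**Corollary 4.4.** *For the KKT pair $(\bar x,\bar\lambda)$, the following statements are equivalent.*

(i) (IC) *holds for some $\varepsilon,\delta,c>0$.*

(ii) (Q) *holds for some $\kappa,\tau>0$.*

(iii) (IC) *holds with $\delta=\infty$ for some $\varepsilon,c>0$.*

*Proof.* Theorem 4.1 shows (i)$\Rightarrow$(ii), and (iii)$\Rightarrow$(i) is trivial.

Assume (ii). Let $\lambda\in\Upsilon_{\bar x}(\xi,v)$ with $2\kappa\|v\|<\tau$, and let $t\in(2\kappa\|v\|,\tau]$. For $z\in B^Y_{t/\kappa}(0)$, choose $(x,y)$ as in (Q). Since $y,v\in C$ and $\lambda\in\mathcal N_C(v)$, (2.1) gives
$$
\langle\lambda,y\rangle\le\langle\lambda,v\rangle\le\langle\lambda-\bar\lambda,v\rangle\le\frac{t}{2\kappa}\|\lambda-\bar\lambda\| .
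$$
Together with (2.2), this shows
$$
\langle\bar\lambda-\lambda,z\rangle
=-\langle\xi,x\rangle+\langle\lambda,y\rangle-\langle\bar\lambda,y\rangle
\le t\|\xi\|+\frac{t}{2\kappa}\|\lambda-\bar\lambda\|+t^2 .
$$
The supremum of the left-hand side over $z$ is $\frac t\kappa\|\lambda-\bar\lambda\|$. Hence $\|\lambda-\bar\lambda\|\le2\kappa(\|\xi\|+t)$, and letting $t\downarrow2\kappa\|v\|$ yields
$$
\|\lambda-\bar\lambda\|\le2\kappa\|\xi\|+4\kappa^2\|v\| .
$$
This is (iii) for any $\varepsilon\in(0,\tau/(2\kappa))$. $\square$

The data of [6, Example 5.6] show that the bound $t^2$ in (Q) cannot be improved to $o(t^2)$.

**Example 4.5.** Let $X=\mathbb R$, let $K$ be the closed unit disk in the Euclidean plane $Y=\mathbb R^2$, and take
$$
f(x)=-x,\qquad g(x)=(x^2,x+1),\qquad \bar x=0,\qquad\bar\lambda=(0,1).
$$
Then $Ax=(0,x)$. For $\|z\|\le1$, the choice $y=\bigl(-z_1,\sqrt{1-z_1^2}-1\bigr)\in C$ and $x=z_2+y_2$ gives $z=Ax-y$ and $|y_2|\le z_1^2$. Hence (Q) holds with $\kappa=4$ and $\tau=1$, and (IC) follows from Corollary 4.4.

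On the other hand, every representation $z=Ax-y$ with $y\in C$ has $y_1=-z_1$, and therefore
$$
-\langle\bar\lambda,y\rangle=-y_2\ge1-\sqrt{1-z_1^2}\ge z_1^2/2 .
$$

## 5. Conclusions

Under (IC), one application of Ekeland's principle solves the linearized system $z=Ax-y$, $y\in C$, for all small $z$. The solution has size $O(\|z\|)$ and violates the complementarity relation $\langle\bar\lambda,y\rangle=0$ by $O(\|z\|^2)$. Solvability gives (RZKCQ) in arbitrary Banach spaces, and the two estimates give (sRZKC) for polyhedric sets in finite dimensions. Solvability with these estimates is also sufficient for (IC), even without localizing the multipliers.
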